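\documentclass[11pt, a4paper, twoside]{amsart}
\usepackage{amsthm, amsmath, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title[Optimal approximation of a diffusion posterior]{Optimal finite-dimensional approximation of the posterior of a discretely observed reflected diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

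\begin{document}

\begin{abstract}
We study the posterior of a reflected diffusion on $[0,1]$, observed at a fixed finite number of times, whose coefficients are determined by one unknown function as in the Birth-and-Death model of Croix, Dashti and Kiss. The prior is a Fourier series with weights of order $j^{-\theta}$, $\theta>1$, and independent coefficients of density proportional to $e^{-|t|^\beta}$, $\beta\ge2$. We determine how well the posterior can be approximated, in the Hellinger and total variation distances, when the likelihood is replaced by a function of $k$ linear measurements of the unknown. If the measurements do not depend on the data, the best order, on average over the data, is $k^{1/2-\theta}$. If they may depend on the data, it is $k^{-\theta}$ for values on a fixed mesh and $k^{1/2-2\theta}$ for general measurements. The first and third lower bounds hold for adaptively chosen measurements, and the second does so up to a logarithmic factor. Each order is attained by evaluating the likelihood at an explicit finite-rank linear image of the unknown.
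\end{abstract}
\maketitle

{\small
\noindent{\it Key words.} Bayesian inference, diffusion processes, posterior approximation, lower bounds, adaptive information\\

\noindent{\it AMS subject classifications.} 62F15, 60J60, 65Y20, 41A46
}

\section{Introduction}

Diffusions serve as continuous models for large populations, and their coefficients often have to be learnt from a few snapshots of one trajectory. Consider the stochastic differential equation
\begin{equation}\label{Eq:SDE}
dX_t=b(X_t)\,dt+\sqrt{a(X_t)}\,dW_t
\end{equation}
on $[0,1]$, reflected at both ends, where $a$ and $b$ are determined by an unknown function $f$. Let $p_t^f(x,\cdot)$ be the density of $X_t$ when $X_0=x$. Observations $y=(y_1,\dots,y_n)$ at times $s_1<\dots<s_n$ have the likelihood
\begin{equation}\label{Eq:Likelihood}
\cL^y(f)=\prod_{i=1}^{n-1}p^f_{s_{i+1}-s_i}(y_i,y_{i+1}).
\end{equation}
In computations, $\cL^y$ is replaced by a function of finitely many numbers extracted from $f$, such as Fourier coefficients or values on a mesh.

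Croix, Dashti and Kiss \cite{CDK} proved that the posterior is stable under approximation of the coefficients. For a Birth-and-Death (BD) model, with a Fourier series prior whose weights decay like $j^{-\theta}$, they bound the Hellinger error of keeping $k$ terms by $Ck^{-r}$, for exponents $r$ smaller than $\theta/2-1$ \cite[Proposition 3.5]{CDK}. We ask how far this can be improved, by a finer analysis or by a different approximation.

Much of the statistical theory of \eqref{Eq:Likelihood} concerns the limit $n\to\infty$ \cite{GHR,NS}. For fixed data, the usual stability argument transfers an error in the forward model to the posterior and gives upper bounds \cite{CDS}. Likelihood-informed subspaces use the data to select the measurements \cite{CMMSS}. Their error is bounded above through the spectrum of a matrix of likelihood gradients, after the likelihood has been averaged over the remaining directions \cite{ZCLSM,CT}. Optimal low-rank approximations are known for linear Gaussian problems \cite{SSCMTM,CL}. The closest lower bound that we know is that of \cite{LCLMZ}. For a finite-dimensional Gaussian prior and a fixed subspace, it bounds the Kullback--Leibler error from below in terms of the posterior mean and covariance. These works do not determine a rate for \eqref{Eq:Likelihood}.

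In this paper we obtain matching upper and lower bounds for a class of models containing the BD model of \cite{CDK}. We assume $\theta>1$, prior coefficients of density proportional to $e^{-|t|^\beta}$ with $\beta\ge2$, and fixed $n\ge2$. The results are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
$k$ measurements of $f$ & best error & attained by\\
\hline
linear, independent of $y$ & $k^{1/2-\theta}$ & truncation\\
values on a mesh depending on $y$ & $k^{-\theta}$ & interpolation\\
linear, depending on $y$ & $k^{1/2-2\theta}$ & corrected truncation\\
\hline
\end{tabular}
\end{center}
The first lower bound is an average over any open set of data, and the other two hold for every data set. All three hold in total variation and allow any function of the measurements as the approximate likelihood. They also allow each measurement to be chosen in the light of the previous ones, with a logarithmic loss in the second line if $\beta>2$. The upper bounds keep the form used in \cite{CDK}, in which approximate coefficients are inserted in the likelihood. No gradients or averaging are needed.

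The three orders come from three terms in the expansion of $\cL^y(f+v)$. These are the values $v(y_i)$, an integral $\int\phi_fv$, and a local quadratic term $\int w_fv^2$. The last has infinite rank, and we show that for every data set it is nonzero with positive prior probability. It has a mean, which we reproduce by inflating the variance of the last retained modes, and a fluctuation, whose order no choice of $k$ linear measurements can reduce.

Several tools are adapted from other settings. Adaptive measurements belong to information-based complexity \cite{TWW}, where $k^{-\theta}$ is the familiar average-case order for integration \cite{Ritter}. Lower bounds for a quadratic functional, given fixed linear functionals of a Gaussian process, appear in \cite{Dickinson}. Our information inequalities are conditional versions of those of Cram\'er--Rao and Bhattacharyya \cite{Bhattacharyya}. Matching the variance of a discarded Fourier tail is an idea used in \cite{Wiktorsson}, and polynomial corrections at jumps are classical in Fourier approximation \cite{Eckhoff}. First derivatives of transition densities with respect to the coefficients are studied in \cite{GW}.

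\section{Main results and assumptions}\label{sec:Main}

Let $E$ be the space of continuous functions on $[0,1]$ with $f(0)=f(1)$, with the supremum norm. We also view its elements as functions on the circle. For $f\in E$, the coefficients in \eqref{Eq:SDE} are
\begin{equation}\label{Eq:Model}
a=a_0+a_1\,g(f),\qquad b=b_0+b_1a.
\end{equation}
The functions $a_0,a_1,b_0,b_1\in C^\infty([0,1])$ are known, with $a_0\ge0$, $a_1>0$ on $(0,1)$ and $a_0+a_1>0$ on $[0,1]$. The link $g$ is that of \cite{CDK}: it is smooth and strictly increasing, with $g(z)=z$ for $z\ge1$ and $g(z)=1/(2-z)$ for $z\le0$. The choice $b_1=0$ gives an unknown diffusion coefficient with a known drift. The BD model is treated in Section \ref{sec:BD}.

Let $e_0=1$, $e_{2l-1}=\sqrt2\cos(2\pi lx)$ and $e_{2l}=\sqrt2\sin(2\pi lx)$. The prior $\mu_0$ is the law of
\begin{equation}\label{Eq:Prior}
f=\sum_{j\ge0}\gamma_j\eta_je_j,\qquad c_1(1+j)^{-\theta}\le\gamma_j\le c_2(1+j)^{-\theta},\qquad\theta>1,
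\end{equation}
where $c_1>0$, $(\gamma_j)$ is nonincreasing, and the $\eta_j$ are independent with density proportional to $e^{-|t|^\beta}$, $\beta\ge2$. We write $\sigma^2$ for their variance and $\E$ for expectation under $\mu_0$. The number $n\ge2$ and the times $s_1<\dots<s_n$ are fixed. These assumptions hold throughout. For $y\in(0,1)^n$ the posterior is
\[
d\mu^y=\cZ(y)^{-1}\cL^y\,d\mu_0,\qquad \cZ(y)=\E\,\cL^y.
\]
Given a map $T:E\to E$, we write $\mu^y[T]$ for the probability measure with density proportional to $\cL^y(Tf)$. Theorem \ref{Thm:Structure} and Lemma \ref{Lem:Moments} show that all the measures of this kind used below are well defined. The Hellinger distance $\dH$ is the $L^2(\mu_0)$ distance between square roots of densities, and $\dTV$ is half the $L^1(\mu_0)$ distance between densities. Thus $\dTV\le\dH$.

A \emph{scheme of length $k$} is a map $I(f)=(z_1,\dots,z_k)$ given recursively by
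\[
z_i=\ell_i(f;z_1,\dots,z_{i-1}),
\]
where each $\ell_i$ is Borel and $v\mapsto\ell_i(f+v;z)$ is affine on trigonometric polynomials, for all $f$ and $z$. This includes adaptively chosen continuous linear functionals, and also derivatives of $f$ when they exist. The error of the best use of $I$ is
\[
\err(I,y)=\inf\Big\{\dTV(\mu^y,\nu):\ \nu\text{ a probability measure},\ \frac{d\nu}{d\mu_0}\text{ a function of }I\Big\}.
\]
The function in this infimum may always depend on $y$.

Our first result concerns the truncation $P_kf=\sum_{j\le k}\gamma_j\eta_je_j$.

\begin{thm}[Measurements independent of the data]\label{Thm:Blind}
We have $\dH(\mu^y,\mu^y[P_k])\le Ck^{1/2-\theta}$ uniformly in $y$. For each $y$, with $n_z=\#\{i\ge2:y_i=z\}$,
\begin{equation}\label{Eq:Constant}
\lim_{k\to\infty}\frac{\dH(\mu^y,\mu^y[P_k])^2}{\sum_{j>k}\gamma_j^2}
=\frac{\sigma^2}{4}\sum_zn_z^2\,\E^{\mu^y}\bigg[\Big(\frac{a_1(z)g'(f(z))}{a(z)}\Big)^2\bigg]\in(0,\infty).
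\end{equation}
For every nonempty open set $O\subset(0,1)^n$ there is $c>0$ such that, for all large $k$ and every scheme $I$ of length $k$,
\[
\int_O\err(I,y)\,dy\ge c\,k^{1/2-\theta}.
\]
\end{thm}

We now fix $y$ and allow the scheme to depend on it. Let $Y$ be the set $\{y_1,\dots,y_n\}$. Let $\chi$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. In the next two constructions $k$ is even, and so large that the functions $\chi(k(\cdot-z))$, $z\in Y\cup\{0\}$, have disjoint supports on the circle.

Let $\mathcal I_kf\in{\rm span}(e_0,\dots,e_k)$ interpolate $f$ at the points $l/(k+1)$, $0\le l\le k$, and put
\begin{equation}\label{Eq:Sk}
S_kf=\mathcal I_kf+\sum_{z\in Y}(f-\mathcal I_kf)(z)\,\chi(k(\cdot-z)).
\end{equation}
This uses at most $k+n+1$ values of $f$. A \emph{mesh scheme} is a scheme with $z_i=f(x_i)$. The node $x_i$ may depend on $z_1,\dots,z_{i-1}$, and the mesh is \emph{fixed} if no node does.

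\begin{thm}[Values on a mesh]\label{Thm:Mesh}
For each $y\in(0,1)^n$ there are $c,C>0$ such that $\dH(\mu^y,\mu^y[S_k])\le Ck^{-\theta}$ for large even $k$, while for all large $k$ every mesh scheme $I$ of length $k$ satisfies
\[
\err(I,y)\ge
\begin{cases}
c\,k^{-\theta}&\text{if the mesh is fixed},\\
c\,k^{-\theta}(\log k)^{-3(\beta-2)/(2\beta)}&\text{in general}.
\end{cases}
\]
\end{thm}

The last construction moves the variance of the whole tail of \eqref{Eq:Prior} onto $k$ modes. Set
\[
\tilde\gamma_j=\Big(\frac1k\sum_{l>k}\gamma_l^2\Big)^{1/2}\quad(k<j\le2k),\qquad\tilde\gamma_j=0\quad(j>2k).
\]
Let $m=\lceil\theta\rceil$, and let $\Delta$ be the periodic function of mean zero with $\Delta^{(m)}=\sum_{j>k}(\gamma_j-\tilde\gamma_j)\eta_je_j$. Define
\begin{equation}\label{Eq:Tk}
\begin{split}
Q(x)&=\sum_{z\in Y\cup\{0\}}\chi(k(x-z))\sum_{l=0}^m\frac{\Delta^{(l)}(z)}{l!}(x-z)^l,\\
T_kf&=P_kf+\sum_{j>k}\tilde\gamma_j\eta_je_j+Q^{(m)},
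\end{split}
\end{equation}
where $x-z$ is the local coordinate on the circle. The map $T_k$ is linear and continuous. It uses at most $2k+1+(n+1)(m+1)$ fixed measurements, namely $\eta_0,\dots,\eta_{2k}$ and the numbers $\Delta^{(l)}(z)$.

\begin{thm}[General measurements]\label{Thm:Linear}
For each $y\in(0,1)^n$ there are $c,C>0$ such that
\[
\dH(\mu^y,\mu^y[T_k])\le C\,k^{1/2-2\theta}
\]
for large even $k$, while for all large $k$ every scheme $I$ of length $k$ satisfies
\[
\err(I,y)\ge c\,k^{1/2-2\theta}.
\]
\end{thm}

\begin{rem}
The gains in Theorems \ref{Thm:Mesh} and \ref{Thm:Linear} do not come from approximating $f$ better. By the optimality of the Karhunen--Lo\`eve expansion, every linear map $T$ of rank $k$ has $\E\|f-Tf\|_{L^2}^2\ge\sigma^2\sum_{j\ge k}\gamma_j^2\ge ck^{1-2\theta}$. The posterior error is smaller because of cancellations, which a bound in terms of a norm of $f-Tf$ does not use.
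\end{rem}

\begin{rem}
We count measurements and not arithmetic operations, and we do not track the dependence of the constants on $n$. The lower bounds apply to each realisation of a randomly chosen scheme, but not to mixtures over such schemes, as in pseudo-marginal methods. We do not decide whether a logarithmic factor is needed in Theorem \ref{Thm:Mesh} for adaptive meshes when $\beta>2$.
\end{rem}

\section{Application to Birth-and-Death processes}\label{sec:BD}

For a population of size $N$, with rescaled birth rate $U$ and death rate $D$, the diffusion approximation has $a=(U+D)/N$ and $b=U-D$. In \cite[Section 3]{CDK} the rate $D(x)=\gamma x$, $\gamma>0$, is known, and $U=g(f)h$ with $h(x)=1-e^{x-1}$ and $f$ as in \eqref{Eq:Prior}, up to the indexing of the basis. This is \eqref{Eq:Model} with
\[
a_0=D/N,\qquad a_1=h/N,\qquad b_0=-2D,\qquad b_1=N.
\]
The map $f\mapsto U$ is continuous and injective, so it preserves the two distances between measures. The theorems of Section \ref{sec:Main} therefore give the following.

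\begin{prop}\label{Prop:BD}
Consider the reflected BD diffusion with $\theta>1$, $\beta\ge2$, $n\ge2$ and $y\in(0,1)^n$. Replacing $U$ in the likelihood by
\[
g(P_kf)h,\qquad g(S_kf)h,\qquad g(T_kf)h
\]
changes the posterior of $U$ by a Hellinger distance of exact order $k^{1/2-\theta}$, $k^{-\theta}$ and $k^{1/2-2\theta}$ respectively. No likelihood depending on $k$ adaptively chosen linear measurements of $f$ improves on the last order.
\end{prop}

The numerical example of \cite{CDK} has $\theta=4$, $\beta=3.01$ and H\"older exponent $1$. For these values, the bound in \cite[Proposition 3.5]{CDK} is $Ck^{-r}$ with $r<1/\beta<1/3$. The true order of that truncation is $k^{-7/2}$, and the best possible order is $k^{-15/2}$. Moreover, $a(x)$ and $b(x)$ are functions of $f(x)$. Hence no deterministic solver for the Kolmogorov equations that reads the coefficients only at $k$ fixed points can give a posterior error of smaller order than $k^{-4}$.

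\section{Proofs}

We first describe the derivatives of the likelihood by means of Green functions (Subsection \ref{subsec:Green}). The upper bounds then follow from Taylor's formula (Subsection \ref{subsec:Upper}), and the lower bounds from integration by parts in directions that a scheme has not measured (Subsection \ref{subsec:Lower}).

Positive constants $c,C$ may vary between occurrences, and never depend on $k$, $f$ or the scheme. We write $\cE(f)$ for any bound of the form $Ce^{C\|f\|_\infty}$. The norm of $L^p(\mu_0)$ is $\|\cdot\|_p$, and norms for Lebesgue measure are written $\|\cdot\|_{L^p}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ the Hilbert--Schmidt norm.

\subsection{Green functions and the structure of the likelihood}\label{subsec:Green}

Put
\begin{gather*}
R(x,z)=\frac{2}{a_0(x)+a_1(x)g(z)},\\
V(f)=\prod_{i=2}^nR(y_i,f(y_i)),\qquad\Theta(f)=\frac{\cL^y(f)}{V(f)}.
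\end{gather*}
Both $R$ and $1/R$ are at most $C(1+|z|)$, and every derivative of $R$ grows at most polynomially in $z$.

\begin{thm}\label{Thm:Structure}
The map $\Theta$ is smooth on $E$ and has the following properties, with constants independent of $y$.
\begin{itemize}
\item[(i)] $V$, $1/V$, $\Theta$ and $1/\Theta$ are bounded by $\cE(f)$.
\item[(ii)] There are functions $\phi_f$, $w_f$ and $K_f$, bounded by $\cE(f)$, with
\[
D\Theta(f)[v]=\int\phi_fv,\qquad
D^2\Theta(f)[v,v]=\int w_fv^2+\iint K_f\,v\otimes v.
\]
The maps $f\mapsto\phi_f,w_f$ are continuous from $E$ to $L^\infty$, and
\[
|D^3\Theta(f)[v,v,v]|\le\cE(f)\|v\|_{L^3}^3.
\]
\item[(iii)] If $f$ is smooth, then $\phi_f$ is smooth on $(0,1)\setminus Y$, and on this set, for each $q\ge1$,
\[
|\phi_f^{(q)}(x)|\le\cE(f)\Big(1+\sum_{j=1}^q|f^{(j)}(x)|^{q/j}\Big).
\]
\item[(iv)] For each $y$ there is a constant function $f_*$ such that $\int\phi_{f_*}>0$ and $w_{f_*}\ne0$ in $L^2$.
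\end{itemize}
\end{thm}

It is convenient to use $\rho=2/a$ as the parameter. For a positive $\rho\in C([0,1])$, let $B(x)=\int_0^x(2b_1+b_0\rho)$. The generator of \eqref{Eq:SDE} is $u\mapsto\rho^{-1}e^{-B}(e^Bu')'$, with Neumann conditions. It has eigenvalues $-\lambda_j\le0$ and eigenfunctions $u_j$, orthonormal in $L^2(\rho e^Bdx)$, with $\lambda_0=0$ and $u_0$ constant. By the eigenfunction expansion for one-dimensional diffusions \cite[Section 4.11]{IM}, the continuous transition density is
\begin{equation}\label{Eq:Spectral}
p_t(x,x')=\rho(x')H_t(x,x'),\qquad
H_t(x,x')=e^{B(x')}\sum_{j\ge0}e^{-\lambda_jt}u_j(x)u_j(x').
\end{equation}

\begin{prop}\label{Prop:Green}
Fix $t>0$, and let $M\ge1$ and $x,x'\in(0,1)$. The map $\rho\mapsto H_t(x,x')$ is smooth on the positive functions in $C([0,1])$. If $M^{-1}\le\rho\le M$, its derivative of order $q\ge0$ is given by a kernel on $[0,1]^q$ bounded by $C_qe^{C_qM}$. If $0<\rho\le M$, then
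\begin{equation}\label{Eq:LowerH}
H_t(x,x')\ge c\,e^{-CM}/\|\rho\|_{L^1}.
\end{equation}
The constants do not depend on $x$, $x'$, $\rho$ or $M$.
\end{prop}

\begin{proof}
Let $\mathcal C$ be the contour $\{1+re^{\pm3\pi{\rm i}/4}:r\ge0\}$, oriented upwards. For $\lambda\in\mathcal C$, let $G_\lambda$ be the Green function of
\begin{equation}\label{Eq:Resolvent}
-u''-2b_1u'+\rho(\lambda u-b_0u')=\varphi,\qquad u'(0)=u'(1)=0.
\end{equation}
It is given by the series for $H_t$ with $(\lambda+\lambda_j)^{-1}$ in place of $e^{-\lambda_jt}$. This series converges absolutely and uniformly, by Mercer's theorem and the bound $|\lambda+\lambda_j|\ge c(1+\lambda_j)$. Hence
\begin{equation}\label{Eq:Contour}
H_t=\frac1{2\pi{\rm i}}\int_{\mathcal C}e^{\lambda t}G_\lambda\,d\lambda,\qquad
G_\lambda(x,x')=e^{B(x')-B(x)}G_\lambda(x',x).
\end{equation}
Let $M^{-1}\le\rho\le M$, so that $|B|+|B'|\le CM$. Testing \eqref{Eq:Resolvent} against $e^B\bar u$ gives
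\[
\int e^B|u'|^2+\lambda\int\rho e^B|u|^2=\int e^B\varphi\bar u.
\]
On $\mathcal C$ we have $|\arg\lambda|\le3\pi/4$ and $|\lambda|\ge2^{-1/2}$. It follows that
\[
\|u\|_\infty^2\le C\|u\|_{H^1}^2\le Ce^{CM}\|\varphi\|_{L^1}\|u\|_\infty.
\]
Also $e^{B(x)}u'(x)=\int_0^xe^B(\lambda\rho u-\varphi)$. Thus $G_\lambda$ and $\tilde G_\lambda=(\lambda-b_0(x)\partial_x)G_\lambda$ satisfy, off the diagonal,
\begin{equation}\label{Eq:GreenBound}
|G_\lambda|+|\partial_xG_\lambda|+|\tilde G_\lambda|\le C|\lambda|e^{CM}.
\end{equation}
The operator in \eqref{Eq:Resolvent} is affine in $\rho$. Writing products for compositions of kernels and multiplication operators, we obtain
\[
G_\lambda^{\rho+v}=G_\lambda^\rho-G_\lambda^\rho\,v\,\tilde G_\lambda^{\rho+v},\qquad
\tilde G_\lambda^{\rho+v}=\tilde G_\lambda^\rho-\tilde G_\lambda^\rho\,v\,\tilde G_\lambda^{\rho+v}.
\]
So both kernels are smooth in $\rho$. The derivative $D^qG_\lambda[v_1,\dots,v_q]$ is the sum of $(-1)^qG_\lambda v_1\tilde G_\lambda\cdots v_q\tilde G_\lambda$ over all orderings of the $v_i$. By \eqref{Eq:GreenBound} and the exponential decay of $e^{\lambda t}$ on $\mathcal C$, we may differentiate \eqref{Eq:Contour} under the integral. This gives the kernels and their bounds. In particular, the kernel of the first derivative is
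\begin{equation}\label{Eq:FirstKernel}
z\longmapsto-\frac1{2\pi{\rm i}}\int_{\mathcal C}e^{\lambda t}G_\lambda(x,z)\tilde G_\lambda(z,x')\,d\lambda.
\end{equation}

Now assume only $0<\rho\le M$, and let $\tau$ be the hitting time of $x'$. The term $j=0$ in \eqref{Eq:Spectral} gives $H_s(x',x')\ge e^{-CM}/\|\rho\|_{L^1}$ for all $s>0$. Stopping the nonnegative martingale $H_{t-s}(X_s,x')$ at $\tau\wedge(t/2)$ yields
\[
H_t(x,x')\ge\mathbb P_x(\tau\le t/2)\,e^{-CM}/\|\rho\|_{L^1}.
\]
By symmetry we may suppose $x\le x'$. For $\lambda>0$, let $u$ solve $u''+B'u'=\lambda\rho u$ with $u(0)=1$ and $u'(0)=0$. Then $u$ is increasing, and $\E_xe^{-\lambda\tau}=u(x)/u(x')$ by optional stopping. The function $v=u'/u$ satisfies $v'=\lambda\rho-B'v-v^2$ and $v(0)=0$, so $v\le CM+\sqrt{\lambda M}$. Taking $\lambda=C_1^2M$ with $C_1$ large, we get
\[
\mathbb P_x(\tau\le t/2)\ge\E_xe^{-\lambda\tau}-e^{-\lambda t/2}
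\ge e^{-(C+C_1)M}-e^{-C_1^2Mt/2}\ge\tfrac12e^{-(C+C_1)M}.
\]
This proves \eqref{Eq:LowerH}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Structure}]
By \eqref{Eq:Spectral}, $\Theta(f)=\Phi(R(\cdot,f))$ with
\[
\Phi(\rho)=\prod_{i<n}H_{s_{i+1}-s_i}(y_i,y_{i+1}).
\]
Proposition \ref{Prop:Green} applies with $M=C(1+\|f\|_\infty)$. It gives (i), and shows that $D^q\Phi$ has a kernel $\psi_q$ bounded by $\cE(f)$. The chain rule gives the formulas in (ii) with
\[
\phi_f=\psi_1R_z,\qquad w_f=\psi_1R_{zz},\qquad K_f=\psi_2\,R_z\otimes R_z,
\]
where the derivatives of $R$ are evaluated at $(x,f(x))$. The bound on $\psi_2$ makes $\rho\mapsto\psi_1$ locally Lipschitz into $L^\infty$, which gives the continuity. The third derivative is at most
\[
\cE(f)\big(\|v\|_{L^1}^3+\|v\|_{L^1}\|v\|_{L^2}^2+\|v\|_{L^3}^3\big)\le3\cE(f)\|v\|_{L^3}^3.
\]

For (iii), we use \eqref{Eq:FirstKernel} and the symmetry in \eqref{Eq:Contour}. They express $\phi_f$ as a finite sum, with coefficients bounded by $\cE(f)$, of integrals against $e^{\lambda t}d\lambda$ of
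\[
R_z\,e^B\,u\,(\lambda\tilde u-b_0\tilde u'),\qquad u=G_\lambda(\cdot,y_i),\quad\tilde u=G_\lambda(\cdot,y_{i+1}).
\]
Outside $Y$, both $u$ and $\tilde u$ solve $u''=\lambda\rho u-B'u'$, and $\rho$, $B'$ and $R_z$ are smooth functions of $(x,f(x))$. Differentiate $q$ times, using this equation to remove second derivatives of $u$ and $\tilde u$. By \eqref{Eq:GreenBound}, every resulting term is bounded by
\[
\cE(f)|\lambda|^C\prod_l|f^{(j_l)}(x)|,\qquad j_l\ge1,\quad\sum_lj_l\le q.
\]
The product is at most $\max(1,\max_{1\le j\le q}|f^{(j)}(x)|^{1/j})^q$, and (iii) follows.

For (iv), take $f$ equal to a constant $z\ge1$. The functions $\rho=2/(a_0+za_1)$ are uniformly bounded and tend to $0$ in $L^1$ as $z\to\infty$. Since $n\ge2$, \eqref{Eq:LowerH} gives $\Theta(z)\to\infty$. Hence $\int\phi_z=\frac{d}{dz}\Theta(z)>0$ for some $z>1$. For this $z$ we have $w_z=-2a_1\phi_z/(a_0+za_1)$, which is nonzero because $a_1>0$ on $(0,1)$.
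\end{proof}

\subsection{Proofs of the upper bounds}\label{subsec:Upper}

We write $A_k=O_*(\epsilon_k)$ if $\|A_k\|_p\le C_p\epsilon_k$ for every $p<\infty$. By H\"older's inequality, such bounds can be multiplied. We use Whittle's inequalities \cite{Whittle}, which state that for deterministic coefficients and $2\le p<\infty$,
\begin{equation}\label{Eq:Whittle}
\begin{split}
\Big\|\sum_j\alpha_j\eta_j\Big\|_p&\le C_p\Big(\sum_j\alpha_j^2\Big)^{1/2},\\
\Big\|\sum_{i,j}\alpha_{ij}(\eta_i\eta_j-\E\eta_i\eta_j)\Big\|_p&\le C_p\Big(\sum_{i,j}\alpha_{ij}^2\Big)^{1/2}.
\end{split}
\end{equation}
Put $f_k=P_kf$, $r=f-f_k$, $\phi=\phi_{f_k}$ and $\cB=D^2\Theta(f_k)$. Since $\phi$ and $\cB$ are independent of $(\eta_j)_{j>k}$, we can apply \eqref{Eq:Whittle} conditionally on $f_k$. For example, Bessel's inequality gives
\begin{equation}\label{Eq:phir}
\int\phi r=O_*(k^{-\theta}).
\end{equation}

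Call a sequence of continuous linear maps $T$ on $E$, indexed by $k$, \emph{admissible} if $Te_j=e_j$ for $j\le k$ and $\|Te_j\|_\infty\le C$ for all $j$ and $k$. The identity and $P_k$ are admissible. For admissible $T$ we have $Tf=f_k+Tr$, so Theorem \ref{Thm:Structure}(ii) and Lemma \ref{Lem:Moments} give
\begin{equation}\label{Eq:Taylor}
\begin{gathered}
\Theta(Tf)=\Theta(f_k)+\int\phi\,Tr+\tfrac12\cB[Tr,Tr]+O_*(k^{3/2-3\theta}),\\
\cB[Tr,Tr]=O_*(k^{1-2\theta}).
\end{gathered}
\end{equation}
As $\theta>1$, we have $k^{1-2\theta}\le k^{-\theta}$ and $k^{3/2-3\theta}\le k^{1/2-2\theta}$. Finally,
\begin{equation}\label{Eq:ToHellinger}
\cL^y(f)-\cL^y(Tf)=O_*(\epsilon_k)\quad\Longrightarrow\quad\dH(\mu^y,\mu^y[T])\le C\epsilon_k.
\end{equation}
Indeed, $1/\cL^y=O_*(1)$, so the square roots of the two likelihoods differ by $O_*(\epsilon_k)$. Normalising them in $L^2(\mu_0)$ multiplies their distance by at most $2\cZ(y)^{-1/2}$, and $c\le\cZ(y)\le C$ uniformly in $y$.

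\begin{proof}[Proof of the upper bound and of \eqref{Eq:Constant} in Theorem \ref{Thm:Blind}]
Let
\[
\zeta_i(f)=-\frac{R_z}{R}(y_i,f(y_i))=\frac{a_1(y_i)g'(f(y_i))}{a(y_i)}\ge0.
\]
By \eqref{Eq:phir} and \eqref{Eq:Taylor}, $\Theta(f)-\Theta(f_k)=O_*(k^{-\theta})$. Expanding $V$ to first order, we find, uniformly in $y$,
\[
\cL^y(f)-\cL^y(f_k)=-\cL^y(f_k)\sum_{i\ge2}\zeta_i(f_k)r(y_i)+O_*(k^{-\theta})=O_*(k^{1/2-\theta}).
\]
This and \eqref{Eq:ToHellinger} give the uniform bound. Since $1/\cL^y(f)$ and $1/\cL^y(f_k)$ are $O_*(1)$, we also get
\[
\sqrt{\cL^y(f)}=\sqrt{\cL^y(f_k)}-A_k+O_*(k^{-\theta}),\quad
A_k=\tfrac12\sqrt{\cL^y(f_k)}\sum_{i\ge2}\zeta_i(f_k)r(y_i).
\]
The variable $A_k$ is orthogonal to $\sqrt{\cL^y(f_k)}$, so the $L^2(\mu_0)$ norms of the two square roots differ by $O(k^{-\theta})$. Therefore
\[
\dH(\mu^y,\mu^y[P_k])=\cZ(y)^{-1/2}\|A_k\|_2+O(k^{-\theta}).
\]
For fixed $x,x'\in(0,1)$, the partial sums of $e_j(x)e_j(x')-1_{x=x'}$ are bounded. Summation by parts gives
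\[
\E\,r(x)r(x')=\sigma^21_{x=x'}\sum_{j>k}\gamma_j^2+O(\gamma_k^2).
\]
Moreover $\E[(\cL^y\zeta_i\zeta_l)(f_k)]\to\E[(\cL^y\zeta_i\zeta_l)(f)]$ by Lemma \ref{Lem:Moments}. As $r$ and $f_k$ are independent, \eqref{Eq:Constant} follows. The limit is positive because $\zeta_n>0$ on the event $f(y_n)>1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{Thm:Mesh}]
Interpolation maps $e^{2\pi{\rm i}lx}$ to $e^{2\pi{\rm i}l'x}$, where $l'\equiv l$ modulo $k+1$ and $|l'|\le k/2$. Hence $S_k$ is admissible. Grouping the frequencies in consecutive blocks of length $k+1$, and applying Bessel's inequality in each block, we obtain
\[
\sum_{j>k}\gamma_j^2\Big(\int\phi\,\mathcal I_ke_j\Big)^2\le C\sum_{q\ge1}(qk)^{-2\theta}\|\phi\|_{L^2}^2.
\]
Thus $\int\phi\,\mathcal I_kr=O_*(k^{-\theta})$. The bumps in \eqref{Eq:Sk} have height $O_*(k^{1/2-\theta})$ and width at most $2/k$, so $\int\phi\,S_kr=O_*(k^{-\theta})$ as well. By \eqref{Eq:phir} and \eqref{Eq:Taylor}, $\Theta(f)-\Theta(S_kf)=O_*(k^{-\theta})$. Since $S_kf=f$ on $Y$, we have $V(S_kf)=V(f)$, and \eqref{Eq:ToHellinger} applies.
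\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{Thm:Linear}]
We have $\tilde\gamma_j\le C\gamma_j$. For $j>k$, the $l$-fold periodic primitive of $e_j$ of mean zero is bounded by $Ck^{-l}$. It follows from \eqref{Eq:Tk} that $T_k$ is admissible, and from \eqref{Eq:Whittle} that $\Delta^{(l)}(z)=O_*(k^{1/2-\theta+l-m})$. Therefore
\begin{equation}\label{Eq:Q}
\|Q\|_\infty=O_*(k^{1/2-\theta-m}),\qquad\|Q^{(m)}\|_\infty=O_*(k^{1/2-\theta}),
\end{equation}
and $Q$ is supported in a deterministic set $\mathcal N$ of measure at most $C/k$.

Write $\tilde r=\sum_{j>k}\tilde\gamma_j\eta_je_j$. Then $T_kr=\tilde r+Q^{(m)}$ and $f-T_kf=(\Delta-Q)^{(m)}$. The derivatives of $\Delta-Q$ of orders $0,\dots,m$ vanish on $Y\cup\{0,1\}$. In particular $V(T_kf)=V(f)$. By \eqref{Eq:Taylor} and \eqref{Eq:ToHellinger}, it remains to show that the linear and the quadratic terms for $r$ and $T_kr$ differ by $O_*(k^{1/2-2\theta})$.

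\emph{The linear term.} Integrate by parts $m$ times on each component of $(0,1)\setminus Y$. There are no boundary terms, so
\[
\int\phi\,(r-T_kr)=(-1)^m\int\phi^{(m)}(\Delta-Q).
\]
Let $\varkappa=1-(\theta-\frac12)/m\in(0,1)$. For $1\le j\le m$ we have $2j-2\theta\le2j\varkappa-1$. So \eqref{Eq:Whittle} gives $f_k^{(j)}(x)=O_*(k^{j\varkappa})$ uniformly in $x$. By Theorem \ref{Thm:Structure}(iii),
\[
\|\phi^{(m)}\|_{L^2}=O_*(k^{m\varkappa})=O_*(k^{m+1/2-\theta}).
\]
By \eqref{Eq:Q}, $\|Q\|_{L^2}=O_*(k^{-\theta-m})$, and so $\int\phi^{(m)}Q=O_*(k^{1/2-2\theta})$. The $m$-fold primitives of the $e_j$, $j>k$, are orthogonal and have norms at most $Ck^{-m}$. Hence $\int\phi^{(m)}\Delta$ is a linear form in $(\eta_j)_{j>k}$ whose coefficients have $\ell^2$ norm at most $Ck^{-\theta-m}\|\phi^{(m)}\|_{L^2}$. It is therefore also $O_*(k^{1/2-2\theta})$.

\emph{The quadratic term.} With $v=2\tilde r+Q^{(m)}$,
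\begin{align*}
\big|\cB[T_kr,T_kr]-\cB[\tilde r,\tilde r]\big|
&\le\cE(f_k)\|Q^{(m)}\|_\infty\Big(\int_{\mathcal N}|v|+|\mathcal N|\,\|v\|_{L^1}\Big)\\
&=O_*(k^{-2\theta}).
\end{align*}
The form $\cB$ has norm at most $\cE(f_k)$ on $L^2$, so
\[
\sum_{i,j>k}\gamma_i^2\gamma_j^2\,\cB[e_i,e_j]^2\le\cE(f_k)\gamma_k^2\sum_{i>k}\gamma_i^2\le\cE(f_k)k^{1-4\theta}.
\]
The same holds with $\tilde\gamma$. By \eqref{Eq:Whittle}, $\cB[r,r]$ and $\cB[\tilde r,\tilde r]$ are within $O_*(k^{1/2-2\theta})$ of their conditional means given $f_k$.

To compare these means, write $\cB[e_j,e_j]=\int w_{f_k}+\varepsilon_j$. Since $e_j^2=1\pm\cos(4\pi\lceil j/2\rceil x)$ for $j\ge1$, Bessel's inequality for $w_{f_k}$ and $K_{f_k}$ gives $\sum_{j>k}\varepsilon_j^2\le\cE(f_k)$. By construction $\sum_{j>k}(\gamma_j^2-\tilde\gamma_j^2)=0$. The difference of the means is thus
\[
\sigma^2\sum_{j>k}(\gamma_j^2-\tilde\gamma_j^2)\varepsilon_j=O_*(k^{1/2-2\theta}),
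\]
by the Cauchy--Schwarz inequality. This completes the proof.
\end{proof}

\subsection{Proofs of the lower bounds}\label{subsec:Lower}

A scheme can be lengthened by a trivial measurement, so we may assume that $k$ is even. Let $T$ be $P_k$, $S_k$ or $T_k$, according to the theorem being proved, and let $\epsilon_k$ be $k^{1/2-\theta}$, $k^{-\theta}$ or $k^{1/2-2\theta}$ respectively. We have shown that $\cL^y(f)-\cL^y(Tf)=O_*(\epsilon_k)$.

Given a scheme $I$ of length $k$, form $\hat I$ by appending the measurements that determine $Tf$. For Theorems \ref{Thm:Mesh} and \ref{Thm:Linear}, append also the values of $f$ on $Y$. For large $k$, the length of $\hat I$ is at most $4k$. Put
\[
\cX_y=\cL^y-\E[\cL^y\mid\hat I].
\]
For every function $G$ of $\hat I$ we have $\|\cX_y\|_p\le2\|\cL^y-G\|_p$. Taking $G=\cL^y(Tf)$, and then $G=\cZ(y)\,d\nu/d\mu_0$, gives
\[
\|\cX_y\|_4\le C\epsilon_k,\qquad\|\cX_y\|_1\le C\err(I,y).
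\]
H\"older's inequality $\|\cX_y\|_2^3\le\|\cX_y\|_1\|\cX_y\|_4^2$ now yields
\begin{equation}\label{Eq:Interpolation}
\err(I,y)\ge c\,\epsilon_k^{-2}\|\cX_y\|_2^3.
\end{equation}

We bound $\|\cX_y\|_2$ from below with Lemma \ref{Lem:Information}, applied to $\hat I$ and a finite set of indices $\cJ$. As in that lemma, $\nabla$ is the gradient in $\xi=(\eta_j)_{j\in\cJ}$ and $\Psi(\xi)=\sum_j|\xi_j|^\beta$. The random projection $\Pi$ onto the unmeasured directions has corank at most $4k$. We put $\Gamma={\rm diag}(\gamma_j)_{j\in\cJ}$ and $J=C_0k$, where $C_0$ is a large integer chosen in each proof independently of $k$ and $I$.

To localise near the function $f_*$ of Theorem \ref{Thm:Structure}(iv), we use
\[
\omega(f)=\big(1-\|f-f_*\|_\infty/\delta\big)_+,\qquad\delta>0.
\]
The variable $\omega(Tf)$ is a function of $\hat I$. By Lemma \ref{Lem:Moments}, it converges almost surely to $\omega(f)$, which is positive with positive probability.

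\begin{proof}[Proof of the lower bound in Theorem \ref{Thm:Blind}]
The map $y\mapsto\mu^y$ is continuous in total variation, by dominated convergence, so $\err(I,\cdot)$ is continuous. We may replace $O$ by a compact box $O_1\times\dots\times O_n$ inside it with nonempty interior. The bounds leading to \eqref{Eq:Interpolation} are here uniform in $y$. Applying H\"older's inequality on $O\times E$ instead of $E$, we see that it suffices to prove
\begin{equation}\label{Eq:BlindGoal}
\int_O\|\cX_y\|_2^2\,dy\ge c\,k^{1-2\theta}.
\end{equation}

Let $\cJ=\{2J+1,\dots,4J\}$ and $\be(x)=(e_j(x))_{j\in\cJ}$. Then $|\be(x)|^2=2J$, and $\int\be\,\be^\top$ is the identity matrix. The projection $\Pi$ does not depend on $y$. The kernel $\kappa(x,x')=\be(x)^\top\Gamma\Pi\Gamma\be(x')$ satisfies $\kappa(x,x)\ge0$ and, for $C_0$ large,
\begin{gather*}
\|\kappa\|_{L^2([0,1]^2)}=\|\Gamma\Pi\Gamma\|_\HS\le CJ^{1/2-2\theta},\\
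\int_{O_n}\kappa(x,x)\,dx\ge\int_{O_n}|\Gamma\be|^2-\tr\big(\Gamma(1-\Pi)\Gamma\big)
\ge(cJ-Ck)J^{-2\theta}\ge cJ^{1-2\theta}.
\end{gather*}
Moving $\xi$ in the direction $u_y=\Pi\Gamma\be(y_n)$ moves $f$ in the direction $\kappa(\cdot,y_n)$. Hence
\[
-u_y\cdot\nabla\cL^y=\cL^y\zeta_n\kappa(y_n,y_n)+\cL^y\sum_{1<i<n}\zeta_i\kappa(y_i,y_n)-V\int\phi_f\,\kappa(\cdot,y_n).
\]
The first term is nonnegative. On the event $\|f-2\|_\infty<1$, which has positive probability, $\cL^y\zeta_n\ge c$ for all $y\in O$. The integral over $O$ of the other terms is at most $\cE(f)\|\kappa\|_{L^2}$ in absolute value. So, for large $k$,
\[
\int_O\E[-u_y\cdot\nabla\cL^y]\,dy\ge cJ^{1-2\theta}.
\]
On the other hand,
\[
\int_O\E[u_y^\top\Psi''u_y]\,dy\le\E\tr(\Gamma\Pi\Psi''\Pi\Gamma)\le CJ^{-2\theta}\,\E\tr\Psi''\le CJ^{1-2\theta}.
\]
Lemma \ref{Lem:Information}(i) and the Cauchy--Schwarz inequality in $y$ give \eqref{Eq:BlindGoal}.
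\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{Thm:Mesh}]
Here $\hat I$ is a mesh scheme, and its mesh is fixed if that of $I$ is. We construct a function vanishing at its nodes as a sum of squares, in the spirit of \cite{HKNV}. Let $\be(x)=(e_0(x),\dots,e_{2J}(x))$. Let $\Pi_0$ be the orthogonal projection onto the vectors orthogonal to $\be(x_i)$ for all nodes $x_i$ of $\hat I$, and set
\[
v(x)=\frac{|\Pi_0\be(x)|^2}{2J+1}=\sum_{j=0}^{4J}v_je_j(x).
\]
Then $v$ vanishes at all nodes, $0\le v\le1$, and
\[
\int v=\frac{\tr\Pi_0}{2J+1}\ge1-\frac2{C_0}.
\]
Take $\cJ=\{0,\dots,4J\}$ and $u=\omega(S_kf)\,(v_j/\gamma_j)_{j\in\cJ}$, so that $\Pi u=u$. Since $v=0$ on $Y$,
\[
u\cdot\nabla\cL^y=\omega(S_kf)V(f)\int\phi_fv
\ge\omega(S_kf)V(f)\Big(\int\phi_f-\frac2{C_0}\|\phi_f\|_\infty\Big).
\]
By Theorem \ref{Thm:Structure}(ii) and (iv), we can choose $C_0$ and $\delta$ so that the bracket is positive wherever $\omega(f)>0$. The last expression does not depend on $I$, and its expectation has a positive limit by dominated convergence. Hence $\E[u\cdot\nabla\cL^y]\ge c$ for large $k$.

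Next, $\sum_jv_j^2\le1$ and
\[
\E[u^\top\Psi''u]\le CJ^{2\theta}\,\E\sum_jv_j^2|\eta_j|^{\beta-2}.
\]
For a fixed mesh the $v_j$ are deterministic, so the last expectation is bounded. In general it is at most $\E\max_{j\le4J}|\eta_j|^{\beta-2}\le C(\log J)^{(\beta-2)/\beta}$. Lemma \ref{Lem:Information}(i) gives $\|\cX_y\|_2\ge ck^{-\theta}$ in the first case, and $\|\cX_y\|_2\ge ck^{-\theta}(\log k)^{-(\beta-2)/(2\beta)}$ in the second. We conclude by \eqref{Eq:Interpolation}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{Thm:Linear}]
Take $\cJ=\{2J+1,\dots,4J\}$, and define matrices indexed by $\cJ$:
\[
\mathsf W_f=\Big(\int w_fe_ie_j\Big),\qquad
\mathsf K_f=\Big(\iint K_f\,e_i\otimes e_j\Big),\qquad
\mathsf H=\Gamma\mathsf W_{f_*}\Gamma.
\]
The values of $f$ on $Y$ are measured, so $V$ is constant along the range of $\Pi$. Therefore
\begin{equation}\label{Eq:Hessian}
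\Pi\,\nabla^2\cL^y\,\Pi=V\,\Pi\Gamma(\mathsf W_f+\mathsf K_f)\Gamma\Pi.
\end{equation}
Since $w_{f_*}\ne0$, one of its complex Fourier coefficients, say $\hat w(l_0)$, is nonzero. In the basis $e^{2\pi{\rm i}lx}$, $J<|l|\le2J$, the matrix $\mathsf W_{f_*}$ has entries $\hat w(l-l')$. Thus $\|\mathsf W_{f_*}\|_\HS^2\ge(J-|l_0|)|\hat w(l_0)|^2$, while $\|\mathsf W_{f_*}\|\le\|w_{f_*}\|_\infty$. For large $J$ it follows that
\[
\|\mathsf H\|\le C_1J^{-2\theta},\qquad\|\mathsf H\|_\HS^2\ge cJ^{1-4\theta}.
\]
As $\Pi$ has corank at most $4k$, for $C_0$ large we obtain
\begin{equation}\label{Eq:Compression}
\begin{split}
\|\Pi\mathsf H\Pi\|_\HS^2&=\|\mathsf H\|_\HS^2-\|(1-\Pi)\mathsf H\|_\HS^2-\|\Pi\mathsf H(1-\Pi)\|_\HS^2\\
&\ge\|\mathsf H\|_\HS^2-8k\|\mathsf H\|^2\ge cJ^{1-4\theta}.
\end{split}
\end{equation}
This holds whichever directions the scheme has selected.

Let $A=\omega(T_kf)\,C_1^{-1}J^{2\theta}\,\Pi\mathsf H\Pi$, so that $\|A\|\le\omega(T_kf)\le1$. We have $\|\mathsf W_f-\mathsf W_{f_*}\|\le\|w_f-w_{f_*}\|_\infty$ and $\|\mathsf K_f\|_\HS\le\|K_f\|_\infty$. Together with \eqref{Eq:Hessian} and \eqref{Eq:Compression}, these bounds give
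\[
\frac{\tr(A\nabla^2\cL^y)}{J^{1-2\theta}}\ge\omega(T_kf)V(f)\Big(c-C\|w_f-w_{f_*}\|_\infty-CJ^{-1/2}\|K_f\|_\infty\Big),
\]
with constants independent of $\delta$. Choose $\delta$ so that $C\|w_f-w_{f_*}\|_\infty\le c/2$ wherever $\omega(f)>0$. The right-hand side does not depend on $I$, and its expectation has a positive limit by dominated convergence. So $\E\tr(A\nabla^2\cL^y)\ge cJ^{1-2\theta}$ for large $k$. Lemma \ref{Lem:Information}(ii) gives $\|\cX_y\|_2\ge cJ^{1/2-2\theta}$, and \eqref{Eq:Interpolation} completes the proof.
\end{proof}

\appendix

\section{Auxiliary Lemmas}

\begin{lem}\label{Lem:Moments}
The series \eqref{Eq:Prior} converges in $E$ almost surely, and every ball centred at a constant function has positive prior probability. If $T$ is admissible, then $\cE(Tf)=O_*(1)$, $(Tr)(x)=O_*(k^{1/2-\theta})$ uniformly in $x$, and $Tf\to f$ in $E$ almost surely.
\end{lem}

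\begin{proof}
Let $\bar\gamma=\sum_j\gamma_j<\infty$. By Jensen's inequality,
\[
\E\exp\Big(t\sum_j\gamma_j|\eta_j|\Big)\le\E\exp(t\bar\gamma|\eta_0|)<\infty\qquad(t>0).
\]
This gives the convergence of the series. It also gives the first and last claims about $T$, because
\[
\|Tf\|_\infty\le C\sum_j\gamma_j|\eta_j|,\qquad\|Tf-f\|_\infty\le C\sum_{j>k}\gamma_j|\eta_j|.
\]
The bound on $(Tr)(x)=\sum_{j>k}\gamma_j\eta_jTe_j(x)$ follows from \eqref{Eq:Whittle}. Finally, for a constant $z$ and large $k$, the events $\|f_k-z\|_\infty<\delta/2$ and $\|r\|_\infty<\delta/2$ are independent and have positive probability.
\end{proof}

For the next lemma, let $I$ be a scheme of length $k$, let $\cJ$ be a set of $d$ indices, and put $\xi=(\eta_j)_{j\in\cJ}$ and $\Psi(\xi)=\sum_j|\xi_j|^\beta$. Let $\cG$ be the $\sigma$-algebra generated by $I$ and $(\eta_j)_{j\notin\cJ}$. By the definition of a scheme,
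\[
z_i=\alpha_i\cdot\xi+\alpha_i^0,
\]
where $\alpha_i\in\R^d$ and $\alpha_i^0\in\R$ are Borel functions of $z_1,\dots,z_{i-1}$ and $(\eta_j)_{j\notin\cJ}$. Let $\Pi$ be the orthogonal projection onto $\{\alpha_1,\dots,\alpha_k\}^\perp$. It is $\cG$-measurable and has corank at most $k$.

\begin{lem}\label{Lem:Information}
Let $G$ be $\cG$-measurable and square integrable.
\begin{itemize}
\item[(i)] If $u$ is a bounded $\cG$-measurable vector with $\Pi u=u$, then
\[
|\E[u\cdot\nabla\cL^y]|\le\|\cL^y-G\|_2\,\big(\E[u^\top\Psi''u]\big)^{1/2}.
\]
\item[(ii)] If $A$ is a symmetric $\cG$-measurable matrix with $A=\Pi A\Pi$ and $\|A\|\le1$, then
\[
|\E\tr(A\nabla^2\cL^y)|\le C_\beta\sqrt d\,\|\cL^y-G\|_2.
\]
\end{itemize}
\end{lem}

\begin{proof}
Given $\cG$, the vector $\xi$ has density proportional to $e^{-\Psi}$ with respect to Lebesgue measure on the affine space $\{\xi:\alpha_i\cdot\xi+\alpha_i^0=z_i,\ i\le k\}$. This follows by induction on the number of measurements. Indeed, given the previous ones, the next measurement is a fixed affine function on the current affine space. Either it is constant there, or Fubini's theorem gives the claim on its level sets.

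Write $\langle\cdot\rangle$ for conditional expectation given $\cG$. Let $F$ be a $C^1$ vector field with values in the range of $\Pi$, such that $F$ and $DF$ grow at most exponentially. Integration by parts on the affine space gives
\begin{equation}\label{Eq:IBP}
\langle F\cdot\nabla\Psi\rangle=\langle\dv F\rangle.
\end{equation}
The fields used below satisfy the growth condition by Theorem \ref{Thm:Structure}.

For (i), let $S=u\cdot\nabla\Psi$. By \eqref{Eq:IBP},
\[
\langle S\rangle=0,\qquad\langle\cL^yS\rangle=\langle u\cdot\nabla\cL^y\rangle,\qquad\langle S^2\rangle=\langle u^\top\Psi''u\rangle.
\]
Now apply the Cauchy--Schwarz inequality to $\E[(\cL^y-G)S]$.

For (ii), let $F=A\nabla\Psi$ and $S=F\cdot\nabla\Psi-\dv F$. Then $\langle S\rangle=0$, and two applications of \eqref{Eq:IBP} give
\[
\langle\cL^yS\rangle=\langle\nabla\Psi\cdot A\nabla\cL^y\rangle=\langle\tr(A\nabla^2\cL^y)\rangle.
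\]
Since $\E\|\Psi''\|_\HS^2=C_\beta d$, it suffices to prove that
\begin{equation}\label{Eq:Score}
\langle S^2\rangle\le4\big\langle\|\Psi''\|_\HS^2\big\rangle.
\end{equation}
On a fixed affine space, with $A$ fixed, we may replace $\Psi$ by the smooth function $\sum_j(\epsilon+\xi_j^2)^{\beta/2}$ and afterwards let $\epsilon\to0$ by dominated convergence. Apply \eqref{Eq:IBP} to $SF$ and then to $(DF)F$, whose divergence is $F\cdot\nabla\dv F+\tr((DF)^2)$. As $DF=A\Psi''$, this gives
\[
\langle S^2\rangle=\langle F\cdot\nabla S\rangle=\langle F^\top\Psi''F\rangle+\big\langle\tr((A\Psi'')^2)\big\rangle.
\]
The second term is at most $\langle\|\Psi''\|_\HS^2\rangle$. For the first, let $A_j$ be the $j$th column of $A$, so that $F_j=A_j\cdot\nabla\Psi$. Applying \eqref{Eq:IBP} to $F_j^3A_j$ gives $\langle F_j^4\rangle=3\langle F_j^2(A\Psi''A)_{jj}\rangle$, and so $\langle F_j^4\rangle\le9\langle(A\Psi''A)_{jj}^2\rangle$. Summing over $j$,
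\[
\sum_j\langle F_j^4\rangle\le9\big\langle\|\Psi''\|_\HS^2\big\rangle.
\]
Since $\Psi''$ is diagonal, the Cauchy--Schwarz inequality yields $\langle F^\top\Psi''F\rangle\le3\langle\|\Psi''\|_\HS^2\rangle$. This proves \eqref{Eq:Score}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bhattacharyya} A.~Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a}, 8, 1946.

\bibitem{CL} G.~Carere and H.~C. Lie. Optimal low-rank posterior covariance approximation in linear Gaussian inverse problems on Hilbert spaces. arXiv:2411.01112.

\bibitem{CDS} S.~L. Cotter, M.~Dashti, and A.~M. Stuart. Approximation of Bayesian inverse problems for PDEs. \emph{SIAM J. Numer. Anal.}, 48, 2010.

\bibitem{CDK} J.-C. Croix, M.~Dashti, and I.~Z. Kiss. Nonparametric Bayesian inference of discretely observed diffusions. arXiv:2004.04636, 2020.

\bibitem{CMMSS} T.~Cui, J.~Martin, Y.~M. Marzouk, A.~Solonen, and A.~Spantini. Likelihood-informed dimension reduction for nonlinear inverse problems. \emph{Inverse Problems}, 30, 2014.

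\bibitem{CT} T.~Cui and X.~T. Tong. A unified performance analysis of likelihood-informed subspace methods. \emph{Bernoulli}, 28, 2022.

\bibitem{Dickinson} A.~S. Dickinson. Optimal approximation of the second iterated integral of Brownian motion. \emph{Stoch. Anal. Appl.}, 25, 2007.

\bibitem{Eckhoff} K.~S. Eckhoff. Accurate reconstructions of functions of finite regularity from truncated Fourier series expansions. \emph{Math. Comp.}, 64, 1995.

\bibitem{GW} M.~Giordano and S.~Wang. Statistical algorithms for low-frequency diffusion data: a PDE approach. arXiv:2405.01372.

\bibitem{GHR} E.~Gobet, M.~Hoffmann, and M.~Rei\ss. Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Ann. Statist.}, 32, 2004.

\bibitem{HKNV} A.~Hinrichs, D.~Krieg, E.~Novak, and J.~Vyb\'iral. Lower bounds for the error of quadrature formulas for Hilbert spaces. \emph{J. Complexity}, 65, 2021.

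\bibitem{IM} K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and their Sample Paths}. Springer, 1965.

\bibitem{LCLMZ} M.~T.~C. Li, T.~Cui, F.~Li, Y.~Marzouk, and O.~Zahm. Sharp detection of low-dimensional structure in probability measures via dimensional logarithmic Sobolev inequalities. arXiv:2406.13036.

\bibitem{NS} R.~Nickl and J.~S\"ohl. Nonparametric Bayesian posterior contraction rates for discretely observed scalar diffusions. \emph{Ann. Statist.}, 45, 2017.

\bibitem{Ritter} K.~Ritter. \emph{Average-Case Analysis of Numerical Problems}. Lecture Notes in Mathematics 1733. Springer, 2000.

\bibitem{SSCMTM} A.~Spantini, A.~Solonen, T.~Cui, J.~Martin, L.~Tenorio, and Y.~Marzouk. Optimal low-rank approximations of Bayesian linear inverse problems. \emph{SIAM J. Sci. Comput.}, 37, 2015.

\bibitem{TWW} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.

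\bibitem{Whittle} P.~Whittle. Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory Probab. Appl.}, 5, 1960.

\bibitem{Wiktorsson} M.~Wiktorsson. Joint characteristic function and simultaneous simulation of iterated It\^o integrals for multiple independent Brownian motions. \emph{Ann. Appl. Probab.}, 11, 2001.

\bibitem{ZCLSM} O.~Zahm, T.~Cui, K.~Law, A.~Spantini, and Y.~Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. \emph{Math. Comp.}, 91, 2022.

\end{thebibliography}

\end{document}
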